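# RISK FORMULAE FOR SPECTRAL ESTIMATORS HOLD FOR EVERY GAUSSIAN COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper proves finite-sample formulae for the bias and variance of spectral estimators in linear regression with Gaussian features. The class contains ridge and ridgeless regression, iterated ridge, gradient flow and principal component regression. The covariance, signal, dimension and regularization scale are arbitrary. For a smooth filter, the errors are $O(1/D)$ times the ridge bias and variance at the same scale, where $D$ is the sample size minus an effective number of parameters. The constant depends only on the shape of the filter, which need not be analytic. We require only that $D$ exceed an absolute constant, so the formulae remain valid on multiple descent peaks of height up to order $n$. This requirement cannot be dropped, and the rate cannot be improved. We also prove concentration at the optimal rate $D^{-1/2}$, simultaneously over all smooth filters, and give a weaker bound for filters with jumps.

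## 1 INTRODUCTION

The test error of a linear predictor can rise and fall several times as the training set grows. Nakkiran et al. (2021) saw this numerically, and Anonymous (n.d.) traced it to ill-conditioning of the covariance. Theorem 1 of the latter paper is our starting point. It gives the limiting bias and variance of ridge and ridgeless regression for Gaussian features whose covariance has finitely many fixed eigenvalues, with multiplicities proportional to $n$. Dobriban & Wager (2018) and Hastie et al. (2022) treated more general spectra in the proportional regime. Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024) obtained dimension-free error bounds, with factors that depend on the spectrum and the penalty.

Ridge regression is one of many estimators that apply a filter to the sample spectrum. In the proportional regime, Ali et al. (2019) and Bodin & Macris (2022) studied gradient flow, and Green & Romanov (2024) studied principal component regression (PCR). Stark & Dörnemann (2026) and Stark et al. (2026) treated continuous filters. Outside that regime, Velikanov et al. (2024) derived formulae under unproved approximations, and Kim et al. (2026) gave risk bounds up to constant factors.

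The closest work is Cheng (2026), who proved dimension-free risk formulae for analytic filters. For Gaussian features we go further in three ways. First, finitely many derivatives replace analyticity, and jumps are allowed at a slower rate. Second, we remove the spectral stability condition. Cheng's spectral law requires $n\gtrsim\Lambda^{16}$ for a stability parameter $\Lambda$. For two eigenvalues of ratio $\varrho$, each of multiplicity $n$, one has $\Lambda\gtrsim\varrho$ at the scale of the smaller eigenvalue. We allow $\varrho$ up to order $n^2$. Third, our bounds contain no logarithms and need no source condition on the signal. In the other direction, Cheng allows non-Gaussian features, which we do not treat.

### 1.1 Problem Setup

**Data Distribution** The rows of $X\in\mathbb R^{n\times d}$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\mathbf y=X\theta^*+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. The eigenvalues of $\Sigma$ are arbitrary positive numbers $s_1,\dots,s_d$. Let $\theta_i$ be the coordinates of $\theta^*$ in an orthonormal eigenbasis. The excess risk is $R(\theta)=\|\theta-\theta^*\|_\Sigma^2$. Put $S=X^\top X$ and $p_z(x)=z/(x+z)$.

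**Definition 1** (Spectral estimator). Fix a *scale* $\lambda>0$ and write $p=p_\lambda$. A bounded Borel function $h$ on $[0,1]$, called the *profile*, defines
$$\psi_h=p+p(1-p)h(p),\qquad \hat\theta_h=(I-\psi_h(S))X^+\mathbf y. \tag{1}$$

Boundedness of $h$ is equivalent to the usual filter conditions $|\psi_h|\le Cp$ and $|1-\psi_h|\le C(1-p)$ for some $C$ (Bauer et al., 2007). The profile $h=0$ gives ridge regression, $(S+\lambda I)^{-1}X^\top\mathbf y$, and its limit as $\lambda\downarrow0$ is the minimum-norm estimator. Iterated ridge ($\psi=p^j$) and gradient flow ($\psi=e^{-x/\lambda}$) have profiles in $C^\infty[0,1]$ that do not depend on $\lambda$. The profile of PCR ($\psi=\mathbf 1_{[0,\lambda]}$) has one jump.

**Deterministic Spectral Measures** The Marchenko–Pastur theory (Bai & Silverstein, 2010) provides a compactly supported measure $\nu$ of mass $n$ on $[0,\infty)$ such that $\kappa_z=(\int(x+z)^{-1}d\nu)^{-1}$ satisfies
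$$n=\frac z{\kappa_z}+\sum_i\frac{s_i}{s_i+\kappa_z},\qquad z\in\mathbb C\setminus(-\infty,0]. \tag{2}$$
The function $z+s_iz/\kappa_z$ is positive on $(0,\infty)$ and preserves the upper half-plane. It differs from $z$ by a function analytic at infinity. Its reciprocal is therefore the Stieltjes transform of a compactly supported probability measure $\rho_i$ on $[0,\infty)$. We set
$$\int p_z\,d\rho_i=\frac{\kappa_z}{s_i+\kappa_z},\qquad \rho=\sum_i\theta_i^2\rho_i,\qquad\omega=\sum_is_i\rho_i. \tag{3}$$
These are eigenvector overlap laws of the kind studied by Ledoit & Péché (2011). Finally, put
$$\kappa=\kappa_\lambda,\qquad \ell=\frac\lambda\kappa,\qquad D=n-\sum_i\frac{s_i^2}{(s_i+\kappa)^2}. \tag{4}$$

### 1.2 Our Contributions

1. We extend Theorem 1 of Anonymous (n.d.) from ridge regression to all smooth filters. The extension holds for every covariance and has an optimal finite-sample error bound (Theorem 1).
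2. We prove that the formulae describe the realized risk of all smooth filters at once, so the profile may be chosen after seeing the data (Theorem 2).
3. We cover piecewise Lipschitz filters, including PCR (Theorem 3).

## 2 PRELIMINARIES

**Notation** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. We write $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$, using the operator norm inside when $Y$ is a matrix. The constants $C,c>0$ are absolute, and $C_r$ depends only on $r$.

**Bias-Variance Decomposition** Averaging over the noise gives $\mathbb E[R(\hat\theta_h)\mid X]=\mathcal B(h)+\mathcal V(h)$, where
$$\mathcal B(h)=\|\psi_h(S)\theta^*\|_\Sigma^2,\qquad \mathcal V(h)=\sigma^2\operatorname{tr}\big[\Sigma(I-\psi_h(S))^2S^+\big]. \tag{5}$$

**The Formulae** Let
$$\mathcal T\psi(x)=\psi(x)-\int\frac{\psi(x)-\psi(t)}{x-t}\,d\omega(t).$$
The predicted bias and variance are
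$$\mathsf B(h)=\frac1n\int_{(0,\infty)}x\,(\mathcal T\psi_h)^2\,d\rho,\qquad \mathsf V(h)=\sigma^2\int_{(0,\infty)}\frac{(1-\psi_h)^2}{x}\,d\omega. \tag{6}$$
For $h=0$ they reduce to the familiar ridge expressions
$$\mathsf B_0=\frac nD\sum_i\frac{\kappa^2s_i\theta_i^2}{(s_i+\kappa)^2},\qquad \mathsf V_0=\sigma^2\frac{n-D}D,\qquad \mathsf R_0=\mathsf B_0+\mathsf V_0. \tag{7}$$
On pairs of resolvents, (6) is the known two-resolvent equivalent; see (13). Our contribution is its range of validity and the error bounds.

## 3 MAIN RESULTS

### 3.1 Expected Risk of Smooth Filters

Throughout, $q$ is an absolute integer fixed in Appendix D, and $[h]=1+\|h\|_{C^q[0,1]}$.

**Theorem 1.** *Let $n,d,\Sigma,\theta^*$ and $\sigma$ be arbitrary.*

1. *If $\lambda>0$ and $D\ge C$, then every $h\in C^q[0,1]$ satisfies*
$$|\mathbb E\mathcal B(h)-\mathsf B(h)|\le\frac{C[h]^2}D\,\mathsf B_0,\qquad |\mathbb E\mathcal V(h)-\mathsf V(h)|\le\frac{C[h]^2}D\,\mathsf V_0. \tag{8}$$
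2. *The minimum-norm estimator satisfies (8) with $h=0$ and with $D,\mathsf B_0,\mathsf V_0$ replaced by their limits as $\lambda\downarrow0$, provided the limit of $D$ is at least $C$.*

Thus one absolute constant covers gradient flow for all covariances and training times with $D\ge C$. If $\psi_h\le p$, as for gradient flow and iterated ridge, then $\mathsf V(h)\ge\mathsf V_0$, so the variance bound is a relative one.

To recover Theorem 1 of Anonymous (n.d.), take $h=0$ and $\lambda=n\lambda_0$. Let the eigenvalues $\lambda_i$ be fixed, with multiplicities $d_i$ and $d_i/n\to z_i$. Then $D$ is of order $n$, unless $\lambda_0=0$ and $\sum_iz_i=1$. The limiting bias and variance are the limits of (7). The variable $\rho_i^*$ of that paper is the limit of $z_i\kappa/(\lambda_i+\kappa)$.

By (7), the hypothesis $D\ge C$ says that $1+\mathsf V_0/\sigma^2\le n/C$. In the two-eigenvalue example of the introduction, $D\ge2n\sqrt\varrho/(1+\sqrt\varrho)^2$ at every scale. The theorem therefore applies at the multiple descent peak for $1\le\varrho\le cn^2$.

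### 3.2 Data-Dependent and Discontinuous Filters

**Theorem 2.** *Let $r\ge2$, $\lambda>0$ and $D\ge C_r$. With suprema over $h\in C^q[0,1]$,*
$$\Big\|\sup_h\frac{|\mathcal B(h)-\mathsf B(h)|}{[h]^2}\Big\|_r\le C_r\frac{\mathsf B_0}{\sqrt D}, \tag{9}$$
$$\Big\|\sup_h\frac{|\mathcal V(h)-\mathsf V(h)|}{[h]^2}\Big\|_r\le C_r\min\Big\{\frac{\mathsf V_0}{\sqrt D},\frac{\sigma^2+\mathsf V_0}D\Big\}, \tag{10}$$
$$\Big\|\sup_h\frac{|R(\hat\theta_h)-\mathsf B(h)-\mathsf V(h)|}{[h]^2}\Big\|_r\le C_r\sqrt{\frac{\mathsf R_0(\sigma^2+\mathsf R_0)}D}. \tag{11}$$

**Proposition 1.** *Theorem 1 needs a lower bound on $D$. The powers of $D$ in (8) and (9) are optimal.*

*Proof.* Take $\Sigma=I$, $h=0$, $\lambda\downarrow0$ and $d=n+j$ with $1\le j\le n$. Then $D=nj/d\in[j/2,j]$ and $\mathsf V_0=\sigma^2n/j$. The inverse Wishart mean gives $\mathbb E\mathcal V=\sigma^2n/(j-1)$. The relative error is $1/(j-1)$, which is infinite at $j=1$. Also, $\mathcal B/\|\theta^*\|^2$ has law $\mathrm{Beta}(j/2,n/2)$. Its relative standard deviation is $\sqrt{2n/(j(d+2))}\ge cD^{-1/2}$. ∎

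Now let $h$ be piecewise Lipschitz with finitely many jumps. Let $o_\delta(t)$ be its oscillation on $[t-\delta,t+\delta]\cap[0,1]$. For a measure $\mu$, define
$$\tau_\mu(\delta)^2=\frac{\int o_\delta(p)^2\,p(1-p)\,d\mu}{\int p(1-p)\,d\mu},$$
with the convention $0/0=0$.

**Theorem 3.** *Suppose $D\ge C$ and $\ell\ge D/8$, and let $\bar h=1+\sup|h|$. For every $\delta\in(0,1)$,*
$$\mathbb E|\mathcal B(h)-\mathsf B(h)|\le C\big(\bar h\,\tau_\rho(\delta)+\bar h^2\delta^{-2q}D^{-1/2}\big)\mathsf B_0.$$
*The same bound holds with $(\mathcal B,\mathsf B,\mathsf B_0,\rho)$ replaced by $(\mathcal V,\mathsf V,\mathsf V_0,\omega)$.*

The condition on $\ell$ excludes only scales that, with high probability, are at most a constant multiple of the smallest eigenvalue of $XX^\top$ (Lemma 10). For a fixed Lipschitz profile, the bound is $O(D^{-c})$ for every covariance. For PCR, $\tau_\mu(\delta)^2$ is at most $C\delta^2$ plus $C$ times the share of the measure $p(1-p)\,d\mu$ in the window $|p-1/2|\le\delta$.

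A term of this kind is necessary. Take $d=1$, $s_1=1$ and PCR with $\lambda=(\sqrt n+1)^2$. Then $D\sim n$ and $\mathsf V(h)=0$. However, $\mathbb P(\chi_n^2>\lambda)$ has a positive limit, so $\mathbb E\mathcal V(h)\ge c\,\mathsf V_0$.

## 4 CONCLUSION

For Gaussian features, the single number $D$ controls the accuracy of the risk formulae for all smooth spectral estimators, however ill-conditioned the covariance is. The errors are measured against the ridge bias and variance, which can be much larger than those of a given filter. We have not optimized the smoothness order $q$ or the rate in Theorem 3.

## REFERENCES

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.

Anonymous. Spectral multiplicity entails sample-wise multiple descent. Manuscript under double-blind review, n.d.

Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

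F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *Journal of Complexity*, 2007.

A. Bodin and N. Macris. Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757, 2022.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.

C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.

E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics*, 2018.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

A. Green and E. Romanov. The high-dimensional asymptotics of principal component regression. Preprint, 2024.

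T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.

Y. He, A. Knowles, and R. Rosenthal. Isotropic self-consistent equations for mean-field random matrices. *Probability Theory and Related Fields*, 2018.

J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 2011.

T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

P. Nakkiran, P. Venkat, S. M. Kakade, and T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021.

T. Stark and N. Dörnemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.

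T. Stark, G. Köstenberger, and N. Dörnemann. Beyond weak convergence of signed spectral measures: eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836, 2026.

M. Velikanov, M. Panov, and D. Yarotsky. Generalization error of spectral algorithms. *ICLR*, 2024.

## A EIGENBASIS AND MORE NOTATION

We first prove the formulae for ridge estimators with complex penalties, with only polynomial losses near the negative axis. A Chebyshev expansion then gives all smooth filters. The tools include Gaussian integration by parts with recursive moment bounds, as in He et al. (2018), and the standard Schur complement method (Bai & Silverstein, 2010).

Take $\Sigma$ diagonal and write $\theta=\theta^*$. The columns $\xi_i\sim\mathcal N(0,s_iI_n)$ of $X$ are independent. Define
$$N_z=XX^\top+zI,\qquad m_z=\operatorname{tr}N_z^{-1},\qquad P_z=p_z(S)=I-X^\top N_z^{-1}X,$$
$$k_z=z+\operatorname{tr}\Sigma P_z,\qquad W_{zz'}=N_z^{-1}X\Sigma X^\top N_{z'}^{-1},\qquad u_{i,z}=\frac{s_i}{s_i+\kappa_z}.$$
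An omitted spectral parameter equals $\lambda$. Put $M=\Sigma^{1/2}P\Sigma^{1/2}$, $b_i=u_i(1-u_i)$ and $b=\sum_i\theta_i^2b_i$. Then
$$\ell=n-\sum_iu_i,\qquad D=\ell+\sum_ib_i,\qquad s_i(1-u_i)=\kappa u_i,\qquad\mathsf B_0=\frac{n\kappa b}D. \tag{12}$$
Call the scale *regular* if $\ell\ge D/8$. In that case $\kappa D/8\le\lambda\le\kappa D$.

**Bilinear Forms** Replacing $1-\psi$ by $\psi(0)-\psi$ makes (5), (6) and the realized risk quadratic forms in $\psi$. Extend them to complex bilinear forms. Write $f[z,z']$ for the divided difference of $z\mapsto f_z$.

Equations (2) and (3) give $n\kappa_z=z+\int p_z\,d\omega$, and hence $\mathcal Tp_z(x)=n\kappa_z/(x+z)$. Also $p[z,z']=x/((x+z)(x+z'))$. On the pair $(p_z,p_{z'})$, the forms are therefore
$$\begin{aligned}\mathcal B_{zz'}&=\theta^\top P_z\Sigma P_{z'}\theta,&\mathsf B_{zz'}&=n\kappa[z,z']\sum_i\theta_i^2s_i(1-u_{i,z})(1-u_{i,z'}),\\ \mathcal V_{zz'}&=\sigma^2\operatorname{tr}W_{zz'}=\sigma^2(k[z,z']-1),\quad&\mathsf V_{zz'}&=\sigma^2(n\kappa[z,z']-1).\end{aligned} \tag{13}$$
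Since $d\kappa/d\lambda=1/D$, this proves (7).

**Complex Parameters** For $K\ge1$, let
$$\mathcal Z_K=\{z:\ |z|\le K\lambda,\ \ |x+z|\ge(x+\lambda)/K\text{ for all }x\ge0\}.$$
Below, $z,z'\in\mathcal Z_K$. The symbols $\lesssim$ and $\asymp$ hide factors $C_rK^C$, where $r$ is the moment order and the exponent $C$ is absolute. Moment bounds of order $r$ are asserted for $D\ge C_r$.

Let $\phi=\arg z$. Taking $x=|z|$ shows that $\cos(\phi/2)\ge1/(2K)$. Hence
$$\operatorname{Re}\frac{e^{\mathbf i\phi/2}}{x+z}=\frac{\cos(\phi/2)(x+|z|)}{|x+z|^2}\gtrsim\frac1{x+\lambda},\qquad x\ge0. \tag{14}$$
It follows that $|a+m_z|\asymp a+m$ and $|a+1/\kappa_z|\asymp a+1/\kappa$ for all $a\ge0$. In particular, $|1-u_{i,z}|\asymp1-u_i$.

For a random scalar, or a random matrix of size at most two, write
$$Y\prec a\quad\text{if}\quad\|Y\|_r\lesssim aD^{-1/2}\ \text{ for each }r\quad\text{and}\quad|\mathbb EY|\lesssim a/D.$$
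By Hölder's inequality, $Y\prec a$ and $Y'\prec a'$ imply $YY'\prec aa'$.

For analytic $f$, the divided difference $f[z,z']$ is the integral of $f$ against a fixed measure on $\mathcal Z_{2K}$ of total variation at most $8K/\lambda$. This is clear if $|z-z'|\ge\lambda/(4K)$. Otherwise, use Cauchy's formula on the circle of radius $\lambda/(2K)$ about $z$. So our bounds pass to divided differences with an extra factor $1/\lambda$.

**Lemma 1.** *Let $Q$ be positive definite, and let $G$ be a standard Gaussian matrix with $j$ rows. With probability at least $1-2e^{-cj}$, every $v$ satisfies*
$$j\|v\|^2\le16\max\{\|Gv\|^2,\ \operatorname{tr}(Q^{-1})\,v^\top Qv\}.$$

*Proof.* For a closed set $U$ of unit vectors with Gaussian width $w(U)$, Gordon (1988) gives $\mathbb P(\min_U\|Gv\|<\sqrt{j-1}-w(U)-t)\le e^{-t^2/2}$. The unit vectors with $\operatorname{tr}(Q^{-1})v^\top Qv\le j/16$ have width at most $\sqrt j/4$. Take $t=\sqrt{j-1}-\sqrt j/2$. The case $j=1$ is trivial. ∎

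**Lemma 2.** *Let $u_i^{(t)}=s_i/(s_i+t\kappa)$, $\ell_t=n-\sum_iu_i^{(t)}$ and $D_t=n-\sum_i(u_i^{(t)})^2$. Then*
$$(D+\ell)/2\le\ell_2\le D,\qquad D\le D_2\le3D,\qquad D_{3/4}\ge D/3.$$
*If $\ell<D/8$, then $\ell_{3/4}\le-3D/32$.*

*Proof.* We have $u_i^{(t)}-u_i=(1-t)b_i\,u_i^{(t)}/u_i$, and the last ratio lies between $1$ and $1/t$. Sum over $i$, using $\sum_ib_i=D-\ell$ and $|D_t-D|\le2|\ell_t-\ell|$. ∎

## B LEMMAS ON THE STIELTJES TRANSFORM

Put $\gamma_i=s_i/(1+s_im_z)$, $\hat u_i=\gamma_im_z$ and $F_z=n-zm_z-\sum_i\hat u_i$. Subtracting (2) gives
$$F_z=(1-m_z\kappa_z)\Big(n-\sum_i\hat u_iu_{i,z}\Big). \tag{15}$$
Let $\nabla_i$ be the gradient in $\xi_i$. The divergence of $\xi_i\mapsto N_z^{-1}\xi_i$ is $m_z(P_z)_{ii}-\xi_i^\top N_z^{-2}\xi_i$. Gaussian integration by parts gives
$$\mathbb E\big[\big(1-(1+s_im_z)(P_z)_{ii}\big)H\big]=s_i\,\mathbb E\big[(N_z^{-1}\xi_i)^\top\nabla_iH-\xi_i^\top N_z^{-2}\xi_i\,H\big]. \tag{16}$$
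All test functions $H$ below are locally Lipschitz, and they and their gradients grow at most polynomially.

Apply (16) to $H/(1+s_im_z)$ and sum over $i$. Since $\nabla_im_z=-2N_z^{-2}\xi_i$ and $\operatorname{tr}(I-P_z)=n-zm_z$, we obtain
$$\mathbb E[F_zH]=\mathbb E[\Xi H+\mathcal DH], \tag{17}$$
where
$$\Xi=\sum_i\big(2\gamma_i^2\,\xi_i^\top N_z^{-3}\xi_i-\gamma_i\,\xi_i^\top N_z^{-2}\xi_i\big),\qquad\mathcal D=\sum_i\gamma_i(N_z^{-1}\xi_i)^\top\nabla_i.$$
Suppose a variable $Y$ satisfies an identity of the form (17). Taking $H=|Y|^{r-2}\bar Y$ with $r$ even, Hölder's inequality gives
$$\|Y\|_r^2\le\|\Xi\|_r\|Y\|_r+r\,\big\||\mathcal DY|+|\mathcal D\bar Y|\big\|_{r/2}. \tag{18}$$

The next lemma controls rare events without any loss depending on $n$ or $\Sigma$.

**Lemma 3.** *Let $H>0$ be a function of the eigenvalues $\mu_j$ of $N$. Suppose $\log H$ is $L$-Lipschitz in $(\log\mu_j)_j$ for the sup norm. If $D\ge12(L+2)$, then*
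$$\mathbb EH\le2\,\mathbb E\big[H\,\mathbf 1\{1/2\le m\kappa\le2\}\big].$$
*In particular, $\mathbb E(m\kappa)^{\pm r}\le2^{r+1}$ for $0\le r\le D/12-2$.*

*Proof.* Take $z=\lambda$ and put $t=m\kappa$. The second factor in (15) is $\ell+\sum_iu_i(1-\hat u_i)\ge D/\max(1,t)$. Let $\chi$ be $-\log t$ truncated to $[-1,1]$. Then $F\chi\ge0$ everywhere, and $F\chi\ge D/3$ when $t\notin[1/2,2]$.

Since $0\le\gamma_i\le1/m$ and $\sum_i\xi_i\xi_i^\top\preceq N$, we have $|\Xi|\le2$. Almost surely, each $\mu_j$ is either locally constant or simple. In the simple case, let $v_j$ be its unit eigenvector. Then
$$0\le\mathcal D\mu_j=\frac2{\mu_j}\sum_i\gamma_i(v_j^\top\xi_i)^2\le\frac2m\le2\mu_j.$$
Hence $|\mathcal DH|\le2LH$ and $|\mathcal D\chi|\le2$. Applying (17) to $\chi H$ gives
$$\frac D3\,\mathbb E\big[H\,\mathbf 1\{t\notin[1/2,2]\}\big]\le(4+2L)\,\mathbb EH,$$
which proves the claim. ∎

**For the rest of Appendices B and C, the scale is regular.**

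**Lemma 4.** *If $Z$ is an independent $n\times2$ standard Gaussian matrix, then $\|(Z^\top N^{-1}Z)^{-1}\|_r\le C_r\kappa$.*

*Proof.* The function $H(N)=\mathbb E_Z\|(Z^\top N^{-1}Z)^{-1}\|^r$ is finite because $n\ge D\ge C_r$. It is increasing and $r$-homogeneous in the eigenvalues of $N$, so Lemma 3 applies with $L=r$.

On the event $m\kappa\ge1/2$ we have $\lambda m\ge D/16\ge j:=\lceil2r\rceil+2$. The eigenvalues of $N^{-1}/m$ then sum to one and are at most $1/j$. So this matrix is a convex combination of matrices $\Pi/j$, where $\Pi$ is an orthogonal projection of rank $j$. The map $A\mapsto\|A^{-1}\|^r$ is convex on positive definite matrices. It is integrable for a $2\times2$ Wishart matrix with $j$ degrees of freedom. Thus $H(N)\le C_rm^{-r}$ on this event. ∎

**Lemma 5.** $\|m_z\kappa_z-1\|_r\lesssim1/D$.

*Proof.* By (14), $|\gamma_i|\lesssim1/m$. Therefore $|\Xi|\lesssim1$ and
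$$|\mathcal Dm_z|+|\mathcal Dm_{\bar z}|\lesssim\operatorname{tr}(N^{-2})/m\le1/\lambda.$$
Moreover,
$$\Big|\frac{\partial F_z}{\partial m_z}\Big|\lesssim\lambda+\sum_i\frac{s_i}{(1+s_im)^2}\le\kappa D\max\{1,(m\kappa)^{-2}\}.$$
Regularity, Lemma 3 and (18) now give $\|F_z\|_r\lesssim1$.

To bound the second factor in (15) from below, use
$$n-\sum_i|\hat u_i|^2=F_z+J,\qquad J=m_z\Big(z+\sum_i\frac{s_i}{|1+s_im_z|^2}\Big).$$
The two factors of $J$ have arguments of opposite signs, each at most $|\phi|$ in size. So $|\arg J|\le|\phi|$, and $|J+a|\ge a/(2K)$ for $a\ge0$. It follows that
$$n-\sum_i|\hat u_i|^2\ge-2K|F_z|.$$

The same identity holds with $1/\kappa_z$ in place of $m_z$ and zero in place of $F_z$. The corresponding number $J_0$ is real, nonzero and in the same sector, so it is positive. By (14) and (12),
$$n-\sum_i|u_{i,z}|^2=J_0\asymp\kappa^{-1}\Big(\lambda+\kappa\sum_ib_i\Big)=D. \tag{19}$$
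Consequently $\operatorname{Re}(n-\sum_i\hat u_iu_{i,z})\ge J_0/2-K|F_z|$.

If $|F_z|\le J_0/(4K)$, then (15) gives $|1-m_z\kappa_z|\lesssim|F_z|/D$. Otherwise $|F_z|\gtrsim D$, and we use $|1-m_z\kappa_z|\lesssim1+m\kappa$. In both cases
$$|1-m_z\kappa_z|\lesssim(1+m\kappa)|F_z|/D.$$
Hölder's inequality completes the proof. ∎

The positivity in (19) does not use regularity. It shows that $|u_{i,z}|\le\sqrt n$ for all $z$, so $\rho_i$ has no atoms in $(0,\infty)$.

## C BIAS AND VARIANCE AT COMPLEX PENALTIES

**Summing Entries** Let $Y$ be $P_z$ or $P_z\Sigma P_{z'}$, minus a deterministic diagonal matrix. We claim that
$$Y_{ij}\prec\sqrt{a_ia_j}\ \text{ for all }i,j\quad\Longrightarrow\quad\theta^\top Y\theta\prec\sum_i\theta_i^2a_i. \tag{20}$$
The diagonal part follows from the triangle inequality. For the rest, multiply the columns of $X$ by independent signs $\varepsilon_i$. This preserves the law of $X$ and multiplies $Y_{ij}$ by $\varepsilon_i\varepsilon_j$, so the off-diagonal part has mean zero. A polynomial of degree two in independent signs has $L^r$ norm at most $C_r$ times its $L^2$ norm (Bonami, 1970). Applying this conditionally on $X$, followed by Minkowski's inequality, bounds the off-diagonal part in $L^r$ by $C_r(\sum_{i\ne j}\theta_i^2\theta_j^2\|Y_{ij}\|_r^2)^{1/2}$. This proves (20).

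**Removing Columns** Let $\mathcal I$ contain one or two indices, and write the corresponding columns as $X_{\mathcal I}=Z\Sigma_{\mathcal I}^{1/2}$. A tilde marks a quantity computed without these columns. Such a quantity is independent of the standard Gaussian matrix $Z$. For a fixed complex matrix $Q$, the matrix $Z^\top QZ$ has mean $(\operatorname{tr}Q)I$ and centered $L^r$ norm at most $C_r\|Q\|_F$. Set
$$A_z=Z^\top\tilde N_z^{-1}Z,\qquad\Delta_z=(\Sigma_{\mathcal I}^{-1}+A_z)^{-1}(A_z-\kappa_z^{-1}I),\qquad L_z=\operatorname{diag}\big(\sqrt{s_i}(1-u_{i,z})\big)_{i\in\mathcal I}.$$
By (12), $|(L_z)_{ii}|\lesssim\sqrt{\kappa b_i}$. The Woodbury identity gives
$$(P_z)_{\mathcal{II}}=(I+\Sigma_{\mathcal I}^{1/2}A_z\Sigma_{\mathcal I}^{1/2})^{-1},\qquad N_z^{-1}X_{\mathcal I}=\tilde N_z^{-1}X_{\mathcal I}(P_z)_{\mathcal{II}}.$$
In particular, $\Sigma_{\mathcal I}^{1/2}(P_z)_{\mathcal{II}}=(I-\Delta_z)L_z$. With $\Gamma_{zz'}=I+Z^\top\tilde W_{zz'}Z$, we obtain
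$$(P_z)_{\mathcal{II}}-\operatorname{diag}(1-u_{i,z})_{i\in\mathcal I}=-L_z(A_z-\kappa_z^{-1}I)(I-\Delta_z)L_z, \tag{21}$$
$$(P_z\Sigma P_{z'})_{\mathcal{II}}=L_z(I-\Delta_z)^\top\Gamma_{zz'}(I-\Delta_{z'})L_{z'}. \tag{22}$$
Block inversion also gives
$$P_z-\tilde P_z\oplus0=(P_z)_{\cdot\mathcal I}\,\big((P_z)_{\mathcal{II}}\big)^{-1}(P_z)_{\mathcal I\cdot}. \tag{23}$$

**Lemma 6.** *We have $\Delta_z\prec1$ and $(P_z)_{ij}-\delta_{ij}(1-u_{i,z})\prec\sqrt{b_ib_j}$. Consequently,*
$$k_z-n\kappa_z\prec\kappa(n-D),\qquad\theta^\top P_z\theta-\int p_z\,d\rho\prec b. \tag{24}$$

*Proof.* Interlacing gives $|\tilde m_z-m_z|\le2\int_0^\infty|x+z|^{-2}dx\lesssim1/(\kappa D)$. Also $\|\tilde N_z^{-1}\|_F^2\lesssim\tilde m/\lambda$. Lemmas 3 and 5 therefore give $A_z-\kappa_z^{-1}I\prec1/\kappa$.

By (14), the Hermitian part of $e^{\mathbf i\phi/2}(\Sigma_{\mathcal I}^{-1}+A_z)$ dominates $cK^{-C}A_\lambda$. The law of $A_\lambda$ is unchanged if $Z$ is replaced by a copy independent of $X$. Since $\tilde N\preceq N$, Lemma 4 yields
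$$\|(\Sigma_{\mathcal I}^{-1}+A_z)^{-1}\|_r\lesssim\kappa. \tag{25}$$
Thus $\|\Delta_z\|_r\lesssim D^{-1/2}$. The identity
$$\Delta_z=(\Sigma_{\mathcal I}^{-1}+\kappa_z^{-1}I)^{-1}(A_z-\kappa_z^{-1}I)(I-\Delta_z)$$
then shows that $|\mathbb E\Delta_z|\lesssim1/D$. The entrywise bound follows from (21). For (24), use $\sum_is_ib_i=\kappa(n-D)$ and (20). ∎

**Lemma 7.** *We have*
$$\|k\|_r\le C_rn\kappa,\qquad\big\|\|M\|_F^2\big\|_r\le C_r\frac{\kappa^2n(n-D)}D,\qquad\|M\|_r\le C_r\frac{n\kappa}D.$$
*In each of the three matrix norms, $W_{zz'}$ and $\tilde W_{zz'}$ are bounded by $CK^C/\lambda$ times the corresponding norm of $M$.*

*Proof.* The first bound follows from (24). By Lemma 6, the second norm is at most
$$\sum_{i,j}s_is_j\|P_{ij}\|_{2r}^2\le C_r\Big(\kappa^2\sum_iu_i^2+D^{-1}\Big(\sum_is_ib_i\Big)^2\Big)=C_r\frac{\kappa^2n(n-D)}D.$$

For the third bound, remove $j=\lfloor D/8\rfloor$ rows and mark the resulting quantities with primes. Then $M^{-1}=(M')^{-1}+G^\top G/\lambda$, where $G$ is standard Gaussian and independent of $M'$. By Lemma 1, $\|M\|\le16k'/j$ with conditional probability at least $1-2e^{-cj}$. Always $\|M\|\le k'$. So it suffices to show that $\|k'\|_r\le C_rn\kappa$.

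The quantity $k'$ increases with the scale. By Lemma 2, we may raise the scale to $2\kappa(\ell_2-j)\ge\lambda$. There, the parameters (4) for $n-j$ rows are $2\kappa$, $\ell_2-j\ge3D/8$ and $D_2-j\in[7D/8,3D]$. This scale is regular, so the first bound applies.

Finally, the nonzero eigenvalues of $W$ are those of $\Sigma^{1/2}P(I-P)\Sigma^{1/2}/\lambda\preceq M/\lambda$, and $\|N_z^{-1}N\|\le K$. The same argument covers $\tilde W$, because (23) gives $\tilde M\oplus0\preceq M$. ∎

**Lemma 8.** $\mathcal V_{zz'}-\mathsf V_{zz'}\prec\mathsf V_0$ *and* $\mathcal B_{zz'}-\mathsf B_{zz'}\prec\mathsf B_0$.

*Proof.* Taking divided differences in (24) gives
$$k[z,z']-n\kappa[z,z']\prec(n-D)/D. \tag{26}$$
By (13), this is the variance claim.

By Lemma 7, the $L^r$ norms of $\|\tilde W_{zz'}\|_*$ and $\|\tilde W_{zz'}\|_F$ are $\lesssim n/D$ and $\lesssim n/D^{3/2}$, respectively. Hence
$$\|\Gamma_{zz'}\|_r\lesssim n/D,\qquad\Gamma_{zz'}-\tilde k[z,z']I\prec n/D.$$
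Equations (22) and (23) give
$$k_z-\tilde k_z=\operatorname{tr}\big[(\Sigma_{\mathcal I}^{-1}+A_z)^{-1}\Gamma_{zz}\big].$$
By (25), its $L^r$ norm is $\lesssim n\kappa/D$. Thus $\|k[z,z']-\tilde k[z,z']\|_r\lesssim n/D^2$. Together with (26), this gives
$$\Gamma_{zz'}-n\kappa[z,z']I\prec n/D.$$

We also have $|n\kappa[z,z']|\lesssim n\kappa/\lambda\lesssim n/D$ and $\Delta_z,\Delta_{z'}\prec1$. Expanding (22) yields
$$(P_z\Sigma P_{z'})_{ij}-\delta_{ij}\,n\kappa[z,z']\,s_i(1-u_{i,z})(1-u_{i,z'})\prec\frac{n\kappa}D\sqrt{b_ib_j}.$$
Now apply (20) and (12). ∎

**Lemma 9.** $\|\mathcal V_{zz'}-\mathsf V_{zz'}\|_r\lesssim\sigma^2n/D^2=(\sigma^2+\mathsf V_0)/D$.

*Proof.* Summing (16) shows that $Y=n-m_zk_z$ satisfies an identity of the form (17). Here $\Xi=-\operatorname{tr}W_{zz}$, and $\mathcal D$ is the derivative along $N_z^{-1}X\Sigma$. For $w\in\{z,\bar z\}$,
$$\mathcal Dm_w=-2\operatorname{tr}(N_w^{-1}W_{zw}),\qquad\mathcal Dk_w=-\frac2w\operatorname{tr}\big[\Sigma P_w(I-P_z)\Sigma P_w\big].$$
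Their moduli are $\lesssim k/\lambda^2$ and $\lesssim\|M\|_F^2/\lambda$. The second bound follows by expanding the trace in an eigenbasis of $S$. Lemmas 3 and 7 and (18) give $\|Y\|_r\lesssim n/D$.

Since $k_z-n\kappa_z=-\kappa_zY-k_z(m_z\kappa_z-1)$, Lemma 5 gives $\|k_z-n\kappa_z\|_r\lesssim n\kappa/D$. Take divided differences. ∎

## D PROOF OF THEOREMS 1 AND 2

### D.1 Regular Scales

Expand $h(t)=\sum_{j\ge0}a_jT_j(2t-1)$ in Chebyshev polynomials. Integration by parts in the cosine series gives $|a_j|\le C_q[h](2+j)^{-q}$. Put
$$\psi_j=p(1-p)T_j(2p-1),\qquad\psi_{-1}=p,\qquad a_{-1}=1.$$
Then $\psi_h=\sum_{j\ge-1}a_j\psi_j$. For $q\ge4$ the series converges in $C^1$ on compact subsets of $[0,\infty)$, so all our bilinear forms may be expanded term by term.

For $j\ge0$, let $w$ run counterclockwise along the curve at distance $\delta_j=(2+j)^{-2}$ from $[0,1]$. This curve lies in a Bernstein ellipse of parameter $1+C\sqrt{\delta_j}$, so $|T_j(2w-1)|\le C$ on it. With $z=\lambda(w-1)/w$,
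$$x+z=(x+\lambda)\frac{w-p}w,\qquad p_z=p-\frac{p(1-p)}{w-p}.$$
Hence $z\in\mathcal Z_{2/\delta_j}$, and Cauchy's formula gives
$$\psi_j=-\frac1{2\pi\mathbf i}\oint p_{z(w)}\,T_j(2w-1)\,dw. \tag{27}$$

Let $\mathcal E_{jj'}$ be the random bias form minus the deterministic one, evaluated on $(\psi_j,\psi_{j'})$. Lemma 8 and (27) give
$$D\,|\mathbb E\mathcal E_{jj'}|+\sqrt D\,\|\mathcal E_{jj'}\|_r\le C_r(2+j)^{C_0}(2+j')^{C_0}\,\mathsf B_0,$$
with $C_0$ absolute. Fix $q\ge C_0+4$. Summing $\mathcal B(h)-\mathsf B(h)=\sum a_ja_{j'}\mathcal E_{jj'}$ proves the bias bound in (8). It also proves (9), because the bound on $|a_j|/[h]$ does not depend on $h$. With $C_0$ large enough, Lemmas 8 and 9 give the variance bounds in (8) and (10) in the same way.

For (11), evaluate the realized risk form on $(p_z,p_{z'})$. It differs from $\mathcal B_{zz'}+\mathcal V_{zz'}$ by
$$\epsilon^\top W_{zz'}\epsilon-\sigma^2\operatorname{tr}W_{zz'}-\theta^\top P_z\Sigma X^\top N_{z'}^{-1}\epsilon-\theta^\top P_{z'}\Sigma X^\top N_z^{-1}\epsilon.$$
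Given $X$, the $L^r$ norm of this expression is
$$\lesssim\sigma^2\|W\|_F+\sigma\|W\|^{1/2}(\mathcal B_{z\bar z}+\mathcal B_{z'\bar z'})^{1/2}.$$
By Lemmas 7 and 8, its unconditional norm is $\lesssim\sqrt{\mathsf R_0(\sigma^2+\mathsf V_0)/D}$. The same summation proves (11).

Applying (27) to (24) also gives, for $f\in C^q[0,1]$,
$$\begin{aligned}\theta^\top P(I-P)f(P)\theta-\int p(1-p)f(p)\,d\rho&\prec\|f\|_{C^q}\,b,\\ \operatorname{tr}[\Sigma P(I-P)f(P)]-\int p(1-p)f(p)\,d\omega&\prec\|f\|_{C^q}\,\kappa(n-D),\end{aligned} \tag{28}$$
with no dependence on $K$. For $f=1$, the two integrals equal $\ell b/D$ and $\lambda(n-D)/D$.

### D.2 Comparing Two Filters

The scale is still regular. For bounded profiles $h,h'$ and $g=h-h'$, (1) gives
$$\hat\theta_{h'}-\hat\theta_h=X^\top N^{-1}\,[p\,g(p)](XX^\top)\,\mathbf y.$$
Since $\lambda\|W\|\le\|M\|$ and $xp^2=\lambda p(1-p)$,
$$\begin{aligned}\|(\psi_h-\psi_{h'})(S)\theta\|_\Sigma^2&\le\|M\|\,\theta^\top P(I-P)g(P)^2\theta,\\ \big(\sqrt{\mathcal V(h)}-\sqrt{\mathcal V(h')}\big)^2&\le\frac{\sigma^2}\lambda\operatorname{tr}[\Sigma P(I-P)g(P)^2].\end{aligned} \tag{29}$$

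Let $g_h$ be one plus the maximum of $|h(p(x))|$ over the nonzero eigenvalues $x$ of $S$. Taking $h'=0$, we obtain
$$\Big\|\sup_h\frac{\mathcal B(h)}{g_h^2}\Big\|_r\le C_r\mathsf B_0,\qquad\Big\|\sup_h\frac{\mathcal V(h)}{g_h^2}\Big\|_r\le C_r\mathsf V_0,\qquad\Big\|\sup_h\frac{R(\hat\theta_h)}{g_h^2}\Big\|_r\le C_rD\,\mathsf R_0, \tag{30}$$
with suprema over all bounded profiles. The first two bounds follow from (28), (29) and Lemmas 7 and 8. For the third, the noise part of $\hat\theta_h-\hat\theta_0$ has squared $\Sigma$-norm at most $g_h^2\|W\|\,\|\lambda N^{-1}\epsilon\|^2$. Given $X$, the last factor has $L^r$ norm at most $C_r\sigma^2\lambda m$. Now use $\sigma^2\|W\|\le\mathcal V(0)$ and $\|\lambda m\|_r\le CD$.

### D.3 Small Scales

Suppose $\ell<D/8$. Let $\mu$ be the smallest eigenvalue of $XX^\top$.

**Lemma 10.** *No $\rho_i$ charges $(0,\kappa D/16)$. There is an absolute $c_1\in(0,1/16)$ such that, for $D\ge C_r$,*
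$$\mathbb P(\mu<c_1\kappa D)\le Ce^{-cD},\qquad\|1/\mu\|_r\le C/\kappa.$$

*Proof.* By (2), the inverse of $z\mapsto\kappa_z$ is $t\kappa\mapsto t\kappa\ell_t$. By Lemma 2, its derivative $D_t$ is positive for $t\ge3/4$, and its value at $t=3/4$ is below $-\kappa D/16$. So $\kappa_z$ continues analytically across $[-\kappa D/16,0]$, with positive values there. Stieltjes inversion in (3) gives the first claim.

Add $j=\lfloor D/16\rfloor$ independent rows to $X$, and let $Q$ be the resulting $(n+j)\times(n+j)$ Gram matrix. Consider any scale in $(0,\lambda]$. By Lemma 2, the enlarged model has $\kappa'\in[3\kappa/4,\kappa]$ and $D'\ge D/3$. Apply Lemma 3 and let the scale decrease to zero. This gives
$$\mathbb E(\kappa\operatorname{tr}Q^{-1})^r\le2(8/3)^r\qquad\text{for }0\le r\le D/36-2.$$
In particular, $\mathbb P(\kappa\operatorname{tr}Q^{-1}>8)\le Ce^{-cD}$. The moment bound follows from $1/\mu\le\operatorname{tr}Q^{-1}$.

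The law of $Q$ is rotation invariant. So $XX^\top$ has the same spectral law as the compression of $Q$ to the kernel of an independent Gaussian matrix with $j$ rows. By Lemma 1, this compression is at least $j/(16\operatorname{tr}Q^{-1})$ with probability at least $1-2e^{-cj}$. ∎

Put $\lambda_2=2\kappa\ell_2\in[\kappa D,2\kappa D]$. By Lemma 2 this scale is regular, with $D_2\in[D,3D]$. Its ridge bias and variance in (7) are at most $4\mathsf B_0$ and $\mathsf V_0$.

Let $a=\lambda/\lambda_2\in(0,1)$ and $e(t)=1-(1-a)t$. At scale $\lambda_2$, the filter $\psi_h$ has profile
$$h_*(t)=-\frac{1-a}{e(t)}+\frac a{e(t)^2}\,h\Big(\frac{at}{e(t)}\Big).$$
Fix a smooth cutoff $\chi:[0,1]\to[0,1]$ that equals one on $[0,(1+c_1/2)^{-1}]$ and vanishes near $1$. Since $e(t)\ge\max(a,1-t)$,
$$[\chi h_*]\le C[h],\qquad g_{\chi h_*}\le g_{h_*}\le C[h](1+\lambda_2/\mu).$$

The filters with profiles $h_*$ and $\chi h_*$ agree on $\{0\}\cup[c_1\kappa D,\infty)$. By Lemma 10 they have the same values in (6). They also define the same estimator unless $\mu<c_1\kappa D$.

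On that exceptional event, use (30) at scale $\lambda_2$, Lemma 10 and Hölder's inequality. The contribution to (9), (10) or (11) is at most $C_rD^3e^{-cD/r}\le C_r/D$ times $\mathsf B_0$, $\mathsf V_0$ or $\mathsf R_0$, respectively. This also bounds the contribution to (8). Applying Section D.1 to $\chi h_*$ proves Theorem 2 and Item 1 of Theorem 1.

For Item 2, note that $D$ increases with $\lambda$, and let $\lambda\downarrow0$ in (8) with $h=0$. The expected bias converges by dominated convergence, since $\mathcal B(0)\le\|\Sigma\|\|\theta\|^2$. The expected variance converges by monotone convergence. ∎

## E PROOF OF THEOREM 3

Extend $h$ to $\mathbb R$ by its endpoint values. Let $h_\delta$ and $g$ be the mollifications of $h$ and $o_{2\delta/3}$ by a standard nonnegative kernel supported on $[-\delta/3,\delta/3]$. On $[0,1]$,
$$|h-h_\delta|\le g\le o_\delta,\qquad[h_\delta]\le C\bar h\delta^{-q},\qquad\|g^2\|_{C^q}\le C\bar h^2\delta^{-q}.$$

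**Random Part** By (28),
$$\mathbb E\,\theta^\top P(I-P)g(P)^2\theta\le b\big(\tau_\rho(\delta)^2+C\bar h^2\delta^{-q}/D\big).$$
Factor $\mathcal B(h)-\mathcal B(h_\delta)$ as a difference of squares. Apply (29), Lemma 7 and (30), using Hölder's inequality with exponents $4,2,4$. This gives
$$\mathbb E|\mathcal B(h)-\mathcal B(h_\delta)|\le C\bar h\big(\tau_\rho(\delta)+\bar h\delta^{-q/2}D^{-1/2}\big)\mathsf B_0. \tag{31}$$

**Deterministic Part** We claim that every smooth $f$ satisfies
$$\frac1n\int x\,\big(\mathcal T[p(1-p)f(p)]\big)^2d\rho\le C\frac{n\kappa}D\int p(1-p)f(p)^2\,d\rho. \tag{32}$$
To see this, replace $(n,\Sigma,\theta)$ by $(Ln,\Sigma\otimes I_L/L,\theta\otimes\mathbf 1_L)$ and keep $\lambda$ fixed. Then $(\kappa,\ell,D,\rho,\omega)$ becomes $(\kappa/L,L\ell,LD,L\rho,\omega)$. Both sides of (32) are unchanged.

In the enlarged model, take expectations in the first line of (29), with profile difference $f$. Use Cauchy–Schwarz and Lemma 7 on the right, and let $L\to\infty$. The bilinear estimates of Section D.1 and (28) give (32).

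Apply (32) to $f=h_\eta-h_\delta$ and let $\eta\downarrow0$. Fix $x>0$ that is not a jump point of $\psi_h$. The difference quotients defining $\mathcal T\psi_{h_\eta}(x)$ stay bounded. They converge $\omega$-almost everywhere, because $\omega$ has no atoms in $(0,\infty)$. So $\mathcal T\psi_{h_\eta}(x)\to\mathcal T\psi_h(x)$. Fatou's lemma and the triangle inequality give
$$\big|\sqrt{\mathsf B(h)}-\sqrt{\mathsf B(h_\delta)}\big|\le C\tau_\rho(\delta)\sqrt{\mathsf B_0}.$$
Equation (32) also gives $\mathsf B(h_\delta)\le C\bar h^2\mathsf B_0$. Since $\tau_\rho(\delta)\le2\bar h$, it follows that
$$|\mathsf B(h)-\mathsf B(h_\delta)|\le C\bar h\,\tau_\rho(\delta)\,\mathsf B_0.$$
Combining this with (31), and with (9) applied to $h_\delta$, proves the bias bound.

For the variance, use the second lines of (28) and (29), together with (10) and (30). The analogue of (32) follows by integrating the pointwise inequality $p^2(1-p)^2/x\le p(1-p)/\lambda$ against $f(p)^2\,d\omega$. ∎
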